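# On the Reachability Horizon and the Reachability Problem of a Class of Discrete-time Bilinear Systems: A Real-rooted Interpolation Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long one must try before a target of the system $x(k+1)=(I+u(k)B)x(k)$ can be declared unreachable. A number of steps that suffices for all reachable targets exists if and only if $B$ has only real eigenvalues and no Jordan block of dimension greater than two. For the nearly controllable systems with real eigenvalues and dimension $n\ge2$, the least such number is $n+\max\{r,1\}$, where $r$ is the number of two-dimensional blocks. With larger blocks, even a rational target can be a limit of reachable states without being reachable. For real eigenvalues, we nevertheless construct a sequence of tests that detects every unreachable target. Consequently, for real eigenvalues and algebraic data, point-to-point reachability is decidable, unconditionally if $B$ has at most one distinct nonzero eigenvalue and subject to Schanuel's conjecture in general. Examples illustrate the results.

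## I. Introduction

Bilinear systems are among the simplest nonlinear control systems [1], yet they lose a basic convenience of linear theory. An $n$-dimensional linear time-invariant system reaches from the origin, in $n$ steps, every state that it can reach from there at all. The search for a control thus has a known end. For a bilinear system, failure in $N$ steps need not say anything about step $N+1$.

We consider the system
$$x(k+1)=(I+u(k)B)x(k),\tag{1}$$
where $x(k)\in\mathbb R^n$, $B\in\mathbb R^{n\times n}$ and $u(k)\in\mathbb R$. It is *nearly controllable* if every state outside one null set can be steered to every state outside another. For $B$ with real eigenvalues, Tie [2] proved that this holds exactly when $B$ is nonsingular, cyclic and has no Jordan block of dimension greater than two. His root locus algorithm repeats a group of inputs a number of times that depends on the target. He later showed that at least $n+1$ inputs are needed, and that $n+1$ suffice only if there is at most one two-dimensional block [3]. Minimum-energy controls are studied in [4]. For larger blocks, [2] finds lower-dimensional regions on which (1) is controllable, but does not determine what can be reached from a general state.

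Let $\mathcal R_N(\xi)$ be the set of states reachable from $\xi$ in $N$ steps, and let $\mathcal R(\xi)=\bigcup_N\mathcal R_N(\xi)$. These sets increase with $N$, since the input $0$ is allowed. *The reachability horizon $N(B)$ is the least $N$ such that $\mathcal R_N(\xi)=\mathcal R(\xi)$ for all $\xi$, and is infinite if there is no such $N$.* When is the horizon finite? When it is not, can one still know when to give up on a given target? To our knowledge, these questions have not been asked for (1).

Decidability of reachability has been studied for finitely many commuting matrices [5] and for linear systems with constrained inputs [6], [7]. Those results do not cover the continuum of generators in (1). For nilpotent $B$, the reachable states are described by power sums of the inputs. The geometry of power sums is studied in [8]–[10], and the limiting images considered in [10] are not semialgebraic. For general $B$, logarithms enter as well.

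In this paper, we treat reachability as Hermite interpolation by polynomials with only real zeros. We first determine all $B$ with a finite horizon, and compute the horizon for the nonsingular ones whose minimal polynomial has degree at least two. This gives the exact minimum time in the cases that [3] leaves undetermined. We then turn to real eigenvalues with arbitrary blocks. The reachable set need not be closed, so approximation alone cannot recognize the unreachable targets. Our main tool, Theorem 11, is a family of outer approximations whose intersection is the reachable set itself and not its closure. For algebraic data it yields a decision algorithm, which is unconditional if $B$ has at most one distinct nonzero eigenvalue and relies on Schanuel's conjecture in general.

## II. A Real-rooted Interpolation Approach to the Reachability Horizon

Call a real polynomial *real-rooted* if it is nonzero and has no nonreal zero. Multiplying the factors $I+u(k)B$ gives
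$$\mathcal R_N(\xi)=\{p(B)\xi:\ p\text{ real-rooted},\ \deg p\le N,\ p(0)=1\}.\tag{2}$$
The nonzero inputs are the negative reciprocals of the zeros of $p$.

Let $\mu$ be the minimal polynomial of $B$, and let $\mu_\xi$ be the monic polynomial of least degree with $\mu_\xi(B)\xi=0$. Then $p(B)\xi=h(B)\xi$ if and only if $p\equiv h \pmod{\mu_\xi}$. There is always a $\xi$ with $\mu_\xi=\mu$. A vector $\xi$ is *cyclic* if $\xi,B\xi,\dots,B^{n-1}\xi$ are linearly independent.

**Lemma 1.** *Let $W$ be real-rooted, with $r$ double zeros and no zero of higher multiplicity. Then every real polynomial $h$ is congruent modulo $W$ to a real-rooted polynomial of degree at most $\deg W+\max\{r-1,0\}$.*

*Proof.* We may assume $\deg h<\deg W$. If $h=0$, take $W$ itself. Otherwise, we may divide $h$ and $W$ by their greatest common divisor and multiply the solution by it afterwards. This does not increase $r$, so we assume that $h$ and $W$ are coprime.

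Choose a real-rooted $R$ with simple zeros, none of them a zero of $W$, such that
$$h(\lambda)W''(\lambda)R(\lambda)<0\quad\text{at every double zero }\lambda\text{ of }W.\tag{3}$$
At most one zero of $R$ is needed between consecutive double zeros, so $\deg R\le\max\{r-1,0\}$.

Put $p=h+KWR$, with $K>0$ large. Then $p$ changes sign near each simple zero of $WR$. By (3), at two fixed points close to a double zero $\lambda$ and on either side of it, the sign of $p$ is opposite to that of $p(\lambda)=h(\lambda)$. Hence $p$ has $\deg WR=\deg p$ real zeros. ∎

**Theorem 2.** *The horizon $N(B)$ is finite if and only if $B$ has only real eigenvalues and no Jordan block of dimension greater than two. Suppose that this holds, that $B$ is nonsingular, and that $\mu$ has degree $d\ge2$ and $r$ double zeros. Then*
$$N(B)=d+\max\{r,1\}.$$
*If $B$ is also cyclic, so that $d=n$ and (1) is nearly controllable, then $N(B)$ steps steer every cyclic $\xi$ to every $\eta\in\mathbb R^n$. With fewer steps, a nonempty open set of pairs $(\xi,\eta)$ is missed.*

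*Proof.* Necessity and the lower bounds are proved in the Appendix. For sufficiency, apply Lemma 1 to $W=\operatorname{lcm}(s,\mu(s))$. Every $h$ with $h(0)=1$ can be replaced by a real-rooted $p$ of bounded degree with $p(0)=1$ and $p(B)=h(B)$. By (2), the horizon is finite.

If $B$ is nonsingular, then $\deg W=d+1$, and the bound is $d+\max\{r,1\}$. In this case every class modulo $\mu$ contains an $h$ with $h(0)=1$. So for cyclic $\xi$, every $\eta$ has the form $h(B)\xi$ with such an $h$. ∎

**Remark 3.** The zeros of $h+KWR$ lie on a root locus, and the idea of splitting double poles along the real axis comes from [2]. There the auxiliary poles are fixed first, and the target is approached in small stages. Here they are chosen from the signs of the target, and one stage suffices.

**Remark 4.** For nonsingular $B$ with finite horizon, the same argument gives the shortest nonempty sequence of nonzero inputs with $\prod_k(I+u(k)B)=I$. Such a sequence corresponds to a real-rooted $p=1+WR$, where $W=s\mu$ and $R\neq0$. At a double zero $\lambda$ of $\mu$, we have $p'(\lambda)=0$, and so $p''(\lambda)=(\log p)''(\lambda)<0$. Thus (3), with $h=1$, is also necessary. The shortest length is therefore $\deg\mu+1$ plus the number of sign changes of $W''$ along the ordered double zeros. This sharpens Lemma 1 of [2].

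## III. Boundary States and Decidability of Reachability

Let $B$ be the upper triangular $4\times4$ Jordan block with eigenvalue $1$, and let
$$\xi=[0\ \ 0\ \ 0\ \ 1]^T,\qquad \eta=e^{B-B^2}\xi=[\tfrac56\ \ {-\tfrac12}\ \ {-1}\ \ 1]^T.$$
Since $e^{B-B^2}=\lim_N(I+B/N)^N(I-B^2/N)^N$, the target is a limit of reachable states. Suppose that $\eta=p(B)\xi$ as in (2), and write $p(1+s)=\prod_k(1+t_ks)$. Then
$$\sum t_k=-1,\qquad\sum t_k^2=2,\qquad\sum t_k^3=0,\qquad\prod(1-t_k)=1.$$
The second and fourth equations force all $t_k<1$. The function $\log(1-t)+t+t^2/2+t^3/3$ is negative for $0\ne t<1$, but its sum over the $t_k$ is zero. Hence all $t_k=0$, a contradiction. So $\eta$ is not reachable, and a decision procedure must be able to detect such targets.

From now on, $B$ has only real eigenvalues. Put $W=\operatorname{lcm}(s,\mu_\xi)$. A state $\eta$ can be reachable only if $\eta=h(B)\xi$ for some $h$ with $h(0)=1$. This $h$ is unique modulo $W$, and $\eta$ is reachable exactly when $h$ is congruent to a real-rooted polynomial.

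The last property is unaffected by dividing $h$ and $W$ by their greatest common divisor, by translating $s$, and by scaling $h$. If after the division $W$ has no zero of multiplicity greater than two, then $\eta$ is reachable by Lemma 1. Otherwise we arrive at
$$W=s^{n_0}\prod_{i=1}^m(s-s_i)^{n_i},\qquad n_0\ge3,\qquad h(0)=1,\qquad h(s_i)\ne0,\tag{4}$$
where $s_0=0,s_1,\dots,s_m$ are distinct. Here $m$ is at most the number of distinct nonzero eigenvalues of $B$. Put $d=\deg W-1\ge2$.

For $f$ with $f(0)=1$ and all $f(s_i)\ne0$, let $\Lambda f$ consist of the signs of $f(s_1),\dots,f(s_m)$ and the $d$ numbers
$$(\log|f|)^{(\ell)}(s_i),\qquad 0\le\ell<n_i,\quad (i,\ell)\ne(0,0).$$
The map $\Lambda$ identifies the multiplicative group of such classes modulo $W$, homeomorphically, with the additive group $\mathcal G=(\mathbb Z/2)^m\times\mathbb R^d$. We regard $\mathbb R^d$ as the identity component of $\mathcal G$. Define
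$$\gamma(t)=\Lambda(1+ts),\qquad t\in U:=\{t\in\mathbb R:\ 1+ts_i\ne0\text{ for all }i\}.$$
Let $S$ be the set of finite sums of values of $\gamma$. Then $\eta$ is reachable if and only if $\Lambda h\in S$.

Near $0$ we have $\gamma(t)=\sum_{j\ge1}t^jv_j$, where $v_j=\Lambda\exp((-1)^{j-1}s^j/j)$. Since $n_0\ge3$, the formula $E(\Lambda f)=-(\log|f|)''(0)$ defines a continuous homomorphism $E:\mathcal G\to\mathbb R$. It satisfies
$$E(\gamma(t))=t^2,\qquad E(v_2)=1,\qquad E(v_j)=0\quad(j\ne2).$$

**Lemma 5.** *Let $z_1,z_2,\dots$ be finitely many distinct points of $U$, and let $k_j\ge1$. The vectors $\gamma^{(\ell)}(z_j)$, $1\le\ell\le k_j$, span a space of dimension $\min\{d,\sum_jk_j\}$.*

The proof is in the Appendix. The second assertion of the next lemma follows a standard argument of geometric control [11].

**Lemma 6.** *The closure $\overline S$ is a semigroup containing $av_1+\sigma v_2$ for all $a\in\mathbb R$ and $\sigma\ge0$. Moreover, $\operatorname{int}\overline S\subset S$.*

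*Proof.* The closure of a semigroup is a semigroup. As $N\to\infty$, we have $N\gamma(a/N)\to av_1$ and $N(\gamma(t)+\gamma(-t))\to\sigma v_2$ for $t=\sqrt{\sigma/2N}$.

By Lemma 5, the map $(t_1,\dots,t_d)\mapsto\sum\gamma(t_k)$ is a local diffeomorphism wherever the $t_k$ are distinct. Hence every neighborhood of $0$ contains a nonempty open set $O\subset S$. If $b\in\operatorname{int}\overline S$, choose $O$ so that $b-O\subset\overline S$. This open set meets $S$, so $b\in S+O\subset S$. ∎

We now replace all the small factors by a single semialgebraic cone. Fix positive rationals $\rho$ and $C$ such that $\rho|s_i|\le1/2$ for all $i$ and
$$\Big|\gamma(t)-\sum_{j=1}^4t^jv_j\Big|\le C|t|^5\qquad(|t|\le\rho).$$
For algebraic $s_i$ they can be computed, because $\gamma^{(5)}$ is a rational function.

**Definition 7.** For $0<\delta\le\rho$, the set $\Gamma_\delta\subset\mathbb R^d$ consists of $0$ and all vectors $y=\sum_{j=1}^4\pi_jv_j+e$ with
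$$0<\pi_4\le\delta^2\pi_2,\qquad|\pi_3|\le\delta\pi_2,\qquad|e|\le C\delta\pi_4,\qquad E(e)=0.\tag{5}$$

We always fix one such representation of $y$, taking all $\pi_j=0$ and $e=0$ for the additional element $0$. Note that $E(y)=\pi_2\ge0$. The set $\Gamma_\delta$ increases with $\delta$, is closed under addition, and contains $\gamma(t)$ for $|t|\le\delta$.

The next lemma adapts the compactness argument behind the Laguerre–Pólya theorem [12, Ch. VIII].

**Lemma 8.** *Let $b^\nu\in S+\Gamma_{\delta_\nu}$, where $\delta_\nu\to0$, and suppose that $b^\nu\to b\in\mathcal G\setminus\operatorname{int}\overline S$. After passing to a subsequence and enlarging $\delta_\nu$, still with $\delta_\nu\to0$, we can write*
$$b^\nu=\sum_{k=1}^K\gamma(t_k^\nu)+y^\nu,\qquad y^\nu\in\Gamma_{\delta_\nu},\tag{6}$$
*with $K$ fixed, $t_k^\nu\to t_k\in U\setminus\{0\}$, $\pi_1^\nu\to a$ and $\pi_2^\nu\to\sigma\ge0$. In particular,*
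$$b=\sum_{k=1}^K\gamma(t_k)+av_1+\sigma v_2.\tag{7}$$

*Proof.* Write $b^\nu=\sum_k\gamma(t_k^\nu)+y^\nu$ with $|t_1^\nu|\ge|t_2^\nu|\ge\cdots$, padding the list with zeros. The numbers $E(b^\nu)=\sum_k(t_k^\nu)^2+\pi_2^\nu$ are bounded by some $E_0$. Thus $|t_k^\nu|\le\sqrt{E_0/k}$, and along a subsequence $t_k^\nu\to t_k$ for every $k$. By (5),
$$y^\nu-\pi_1^\nu v_1-\pi_2^\nu v_2\to0.\tag{8}$$

We check that $t_k\in U$. For $1\le i\le m$, consider the continuous homomorphism $\chi_i(\Lambda f)=\log|f(s_i)|-s_if'(0)$. It vanishes at $v_1$, so $\chi_i(y^\nu)$ is bounded. The inequality $(1+x)^2\le e^{2x+x^2}$ gives $\chi_i(\gamma(t))\le s_i^2t^2/2$. Therefore
$$\chi_i(\gamma(t_k^\nu))\ge\chi_i(b^\nu)-\chi_i(y^\nu)-s_i^2E_0/2.$$
The right side is bounded below, so $1+t_ks_i\ne0$.

Suppose that the $t_k$ take at least $d$ distinct nonzero values, at indices $k_1,\dots,k_d$. By (8) and Lemma 6, $b-\sum_j\gamma(t_{k_j})\in\overline S$. Varying these $d$ values and using Lemma 5 gives $b\in\operatorname{int}\overline S$, which is excluded.

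So there are only finitely many distinct values. Since $t_k\to0$, there is a $K$ such that $t_k\ne0$ exactly for $k\le K$. Replace $\delta_\nu$ by $\max\{\delta_\nu,|t_{K+1}^\nu|\}$ and absorb the terms with $k>K$ into $y^\nu$. This gives (6), and (8) still holds. Now $y^\nu$ converges. Since $v_1,v_2$ are independent by Lemma 5, $\pi_1^\nu$ and $\pi_2^\nu$ converge too. ∎

We next describe the first-order variations of a representation (7). Let $z_1,\dots,z_g$ be the distinct values among the nonzero numbers $t_1,\dots,t_K$. Put $\kappa=2$ if $\sigma=0$, and $\kappa=4$ if $\sigma>0$. Consider vectors $\theta$ with the following coordinates:

- $\alpha_j$, for each value $z_j$;
- $\beta_j$, for each value $z_j$ that is repeated;
- $\tau_1,\dots,\tau_\kappa$.

Define a closed cone and a linear map by
$$Q=\{\theta:\ \text{all }\beta_j\ge0,\ \tau_\kappa\ge0\},\qquad L\theta=\sum\alpha_j\gamma'(z_j)+\tfrac12\sum\beta_j\gamma''(z_j)+\sum_{i=1}^\kappa\tau_iv_i.$$

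**Lemma 9.** *If $b\notin\operatorname{int}\overline S$ has a representation (7), then $Q\cap\ker L=\{0\}$ and $g\le d-\kappa$.*

*Proof.* We first construct a continuous map $\Phi$, from a neighborhood of $0$ in $Q$ into $\overline S$, such that
$$\Phi(\theta)=b+L\theta+o(|\theta|).\tag{9}$$
In (7), replace each unrepeated value $z_j$ by $z_j+\alpha_j$. Replace two copies of each repeated value by $z_j+\alpha_j/2\pm\sqrt{\beta_j/2}$. If $\sigma=0$, replace $av_1$ by $(a+\tau_1)v_1+\tau_2v_2$. If $\sigma>0$, put $t=\tau_3^{1/3}$ and $\tilde t=(\tau_4/2)^{1/4}$, and replace $av_1+\sigma v_2$ by
$$(a+\tau_1-t)v_1+(\sigma+\tau_2-t^2-2\tilde t^2)v_2+\gamma(t)+\gamma(\tilde t)+\gamma(-\tilde t).$$
For small $\theta$, the result lies in $\overline S$ by Lemma 6. Taylor's formula gives (9), with error $O(|\theta|^{4/3})$.

Let $\theta^*\in Q\cap\ker L$, possibly zero. Let $X$ be the coordinate subspace obtained by setting to zero those coordinates among the $\beta_j$ and $\tau_\kappa$ that vanish at $\theta^*$. Then $Q$ contains a neighborhood of $\theta^*$ in $X$. Since $v_i=\gamma^{(i)}(0)/i!$, Lemma 5 shows that $L|_X$ has rank $\min\{d,\dim X\}$.

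Suppose that $\dim X\ge d$, and choose a linear right inverse $L^+:\mathbb R^d\to X$. On a small closed ball $D$ about $0$, we have $\theta^*+L^+w\in Q$. By (9),
$$\Psi_\varepsilon(w):=\varepsilon^{-1}\big(\Phi(\varepsilon(\theta^*+L^+w))-b\big)\longrightarrow w$$
uniformly on $D$ as $\varepsilon\downarrow0$. For small $\varepsilon$ and any $w_0\in\frac12D$, the map $w\mapsto w_0+w-\Psi_\varepsilon(w)$ sends $D$ into itself. Brouwer's theorem gives a solution of $\Psi_\varepsilon(w)=w_0$. Thus $b+\frac\varepsilon2D\subset\overline S$, a contradiction.

Hence $\dim X<d$ and $L|_X$ is injective. It follows that $\theta^*=0$ and $g+\kappa-1=\dim X<d$. ∎

These lemmas locate the boundary of the reachable set. For power sums, analogous bounds on the number of distinct values appear in [8]–[10].

**Theorem 10.** *Let $B$ be nonsingular, with only real eigenvalues and a Jordan block of dimension greater than two. Let $\xi,\eta$ be cyclic vectors with $\eta\in\overline{\mathcal R(\xi)}$. Then either $\eta$ is an interior point of $\mathcal R(\xi)$, or*
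$$\eta=e^{aB-cB^2}q(B)\xi,$$
*where $a\in\mathbb R$, $c\ge0$, and $q$ is real-rooted with $q(0)=1$. Moreover, $q$ has at most $n-2$ distinct zeros, and at most $n-4$ if $c>0$.*

*Proof.* Here $W=s\mu$ is coprime to $h$, and $d=n$. The passage from $\eta$ to $b=\Lambda h$, through (4), is a homeomorphism from the open set of cyclic vectors onto $\mathcal G$. It takes the reachable ones onto $S$, so $b\in\overline S$.

If $b\in\operatorname{int}\overline S$, Lemma 6 gives the first alternative. Otherwise Lemmas 8 and 9 give $b=\Lambda\big(e^{as-\sigma s^2/2}\prod_k(1+t_ks)\big)$ with $g\le n-\kappa$. Undoing the translation and scaling gives the stated form, with $c=\sigma/2$ and a new $a$. ∎

The next result is what allows unreachable boundary states to be recognized.

**Theorem 11.** *For every $W$ as in (4),*
$$S=\bigcap_{0<\delta\le\rho}(S+\Gamma_\delta).$$

*Proof.* One inclusion holds because $0\in\Gamma_\delta$. Suppose that $b$ lies in the intersection but not in $S$. By Lemma 6, $b\notin\operatorname{int}\overline S$. Apply Lemma 8 with $b^\nu=b$ to obtain (6) and (7). Define $\theta^\nu\in Q$ by
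$$\alpha_j^\nu=\sum_{k:\,t_k=z_j}(t_k^\nu-z_j),\qquad\beta_j^\nu=\sum_{k:\,t_k=z_j}(t_k^\nu-z_j)^2,$$
with $\tau_1^\nu,\dots,\tau_\kappa^\nu$ the first $\kappa$ entries of $(\pi_1^\nu-a,\ \pi_2^\nu-\sigma,\ \pi_3^\nu,\ \pi_4^\nu)$. For either value of $\kappa$, we have $\tau_\kappa^\nu=\pi_\kappa^\nu$. Since $b\notin S$, we have $y^\nu\ne0$. Hence $\pi_\kappa^\nu>0$ by (5), and so $\theta^\nu\ne0$.

Subtract (7) from (6) and expand $\gamma$ at each $z_j$. The remainder at $z_j$ is $o(|\alpha_j^\nu|)$ if $z_j$ is unrepeated, and $o(\beta_j^\nu)$ if it is repeated. By (5), the part of $y^\nu$ not accounted for by $\pi_1^\nu,\dots,\pi_\kappa^\nu$ is $O(\delta_\nu\tau_\kappa^\nu)$. Consequently,
$$L\theta^\nu=o(|\theta^\nu|).$$
Any limit point of $\theta^\nu/|\theta^\nu|$ is then a nonzero element of $Q\cap\ker L$. This contradicts Lemma 9. ∎

We now use three results on first-order sentences over $\mathbb R$.

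- Sentences built from integer polynomials are decidable, and algebraic witnesses of true existential sentences are computable [13].
- Prenex sentences that also involve $\exp$, applied only to the outermost quantified variable, are decidable [14].
- All sentences over $(\mathbb R,+,\cdot,<,\exp)$ are decidable if the real Schanuel conjecture holds [15]. The conjecture says that $\mathbb Q(a_1,\dots,a_k,e^{a_1},\dots,e^{a_k})$ has transcendence degree at least $k$ whenever the real numbers $a_i$ are linearly independent over $\mathbb Q$.

**Theorem 12.** *Let $B,\xi,\eta$ have real algebraic entries, and let $B$ have only real eigenvalues. One can decide whether $\eta\in\mathcal R(\xi)$, and compute a shortest control when one exists:*

1. *unconditionally, if $B$ has at most one distinct nonzero eigenvalue or has no Jordan block of dimension greater than two;*
2. *for all such $B$, if the real Schanuel conjecture holds.*

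The procedure is as follows.

**Algorithm 13.**

1. Compute $h$ and $W$ by linear algebra. If $h$ does not exist, return "unreachable".
2. Divide by the greatest common divisor. If $W$ still has a zero of multiplicity greater than two, compute (4), $\rho$ and $C$, and put $b=\Lambda h$. Otherwise omit Step 4 below. Set $N=0$.
3. If $\eta\in\mathcal R_N(\xi)$, return a control of length $N$.
4. If $b\notin S+\Gamma_{\rho/(N+1)}$, return "unreachable".
5. Increase $N$ by one and go to Step 3.

*Proof of Theorem 12.* Every answer is correct, since $S\subset S+\Gamma_\delta$. A reachable target is found in Step 3, at the least possible $N$. If Step 4 is omitted, the target is reachable by Lemma 1. Any unreachable target that passes Step 1 is eventually rejected in Step 4, by Theorem 11 and the monotonicity of $\Gamma_\delta$.

Step 3 is effective by [13]. For Step 4, note that in a representation of $b\in S+\Gamma_\delta$, all terms $\gamma(t)$ with $|t|\le\delta$ can be absorbed into $\Gamma_\delta$. At most $E(b)/\delta^2$ terms remain, and $E(b)=h'(0)^2-h''(0)$ is algebraic. Thus $b\in S+\Gamma_\delta$ if and only if, for some integer $0\le K\le E(b)/\delta^2$, there are real $t_1,\dots,t_K$, a vector $y\in\Gamma_\delta$ and a polynomial $f$ of degree at most $d$ such that
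$$f(0)=1,\qquad\Lambda f=y,\qquad h\equiv f\prod_{k=1}^K(1+t_ks)\pmod W.$$
The condition $\Lambda f=y$ consists of
$$f(s_i)=e^{y_{i0}}\quad(1\le i\le m),\qquad (f'/f)^{(\ell-1)}(s_i)=y_{i\ell}\quad(0\le i\le m,\ 1\le\ell<n_i).$$
Apart from the $m$ exponentials, all these conditions are semialgebraic with algebraic coefficients. Those coefficients can be defined by integer polynomials and isolating intervals. The resulting existential sentence is decided by [13] if $m=0$, by [14] if $m=1$, and by [15] in general. ∎

**Remark 14.** The target point cannot be replaced by an algebraic hypersurface, even in the unconditional case. Let $B$ be the nilpotent upper triangular Jordan block of dimension $2k+3$, and let $\xi=[0\ \cdots\ 0\ \ 1]^T$. The entries of the state are the elementary symmetric functions of the inputs $u_j$ up to degree $2k+2$. By Newton's identities,
$$Z=\sum_ju_j^2\prod_{i=1}^k(u_j-i)^2\qquad\text{and}\qquad y_i=\sum_j\ell_i(u_j)\quad(1\le i\le k)$$
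are polynomials in the state, where $\ell_0,\dots,\ell_k$ is the Lagrange basis on $\{0,\dots,k\}$.

Now $Z=0$ forces all inputs into $\{0,\dots,k\}$, and then $y_i$ counts the inputs equal to $i$. For an integer polynomial $P$, the set $Z^2+P(y)^2=0$ is therefore reachable exactly when $P$ has a zero in nonnegative integers. This is undecidable [16]. A related undecidability theorem for power sums is proved in [10].

## IV. Examples

**Example 15.** Example 13 of [2] uses 29 inputs for a transition in $\mathbb R^3$. In Jordan coordinates, its data are
$$B=\begin{bmatrix}2&1&0\\0&2&0\\0&0&-2\end{bmatrix},\qquad\xi=\begin{bmatrix}0\\1\\-1\end{bmatrix},\qquad\eta=\begin{bmatrix}6\\9\\12\end{bmatrix}.$$
Theorem 2 gives $N(B)=4$. The conditions on $p$ are $p(0)=1$, $p(2)=9$, $p'(2)=6$ and $p(-2)=-12$. Their only solution of degree at most three is
$$h=(32+116s-20s^2+13s^3)/32.$$
Since $h'>0$ everywhere, $h$ is not real-rooted, and three steps do not suffice.

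Taking $R=-1$ and $K=1$ in Lemma 1 gives
$$p=h-s(s-2)^2(s+2)=(32-140s+108s^2+77s^3-32s^4)/32.$$
Its signs alternate at $-2,0,\frac12,2,4$, so it is real-rooted. The resulting four inputs are approximately $-3.040$, $-1.630$, $-0.325$ and $0.621$.

**Example 16.** Let $B$ be the $3\times3$ Jordan block with eigenvalue $1$, which is system (20) of [2] with $\lambda=1$. Let $\xi=[0\ \ 0\ \ 1]^T$. For a target with $\eta_3\ne0$, put
$$A=\eta_2/\eta_3,\qquad E=A^2-2\eta_1/\eta_3,\qquad Y=e^A/\eta_3.$$
For $E>0$, let $Y_-(E)$ and $Y_+(E)$ be the infimum and supremum of $((1-t)e^t)^k$ over all integers $k\ge1$ and $t=\pm\sqrt{E/k}$. *Then $\eta$ is reachable if and only if either $\eta=(I+uB)^k\xi$ for some $u$ and $k$, or $E>0$ and $Y_-(E)<Y<Y_+(E)$.*

To see this, write $p(1+s)/p(1)=\prod(1+t_js)$. Then $A=\sum t_j$, $E=\sum t_j^2$ and $Y=\prod(1-t_j)e^{t_j}$. Adding a multiple of $v_1$ changes $A$ only, so membership in $\overline S$ depends only on $(E,Y)$. Spheres $\sum t_j^2=E$ in two or more variables are connected. Hence the open set given by the strict inequalities lies in $\overline S$, and so in $S$ by Lemma 6.

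Conversely, suppose that a reachable $b$ is not interior to $\overline S$. Lemma 9 with $d=3$ shows that its nonzero inputs are all equal, which is the first alternative.

If $b$ is interior, then $E>0$, and $Y$ is interior to the corresponding slice of $\overline S$. This slice is bounded by $|Y|\le e^{E/2}$ and contains positive values. By Lemmas 8 and 9, its supremum, and its infimum if nonzero, have the form (7) with $\sigma=0$ and $g=1$. They therefore lie in $[Y_-,Y_+]$. The infimum can be zero only if $E\ge1$, in which case $Y_-\le0$. In all cases $Y_-<Y<Y_+$.

## V. Conclusions

The Jordan block condition of [2] also marks the limit of bounded-time reachability. With real eigenvalues and blocks of dimension at most two, the horizon is finite. For the nearly controllable systems of this kind with $n\ge2$, it equals $n+\max\{r,1\}$. With larger blocks the horizon is infinite, but for real eigenvalues every unreachable target is rejected after finitely many tests.

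For algebraic data these tests are effective, unconditionally when $B$ has at most one distinct nonzero eigenvalue and under Schanuel's conjecture otherwise. We do not know whether the conjecture can be avoided. Decidability for complex eigenvalues is not addressed here.

## VI. Appendix

*Proof of Necessity in Theorem 2.* Choose $\xi$ with $\mu_\xi=\mu$. First let $\lambda$ be a real zero of $\mu$ of multiplicity at least three. For $N>|\lambda|$, consider the reachable state $(I+B/N)^N\xi$. Suppose that it equals $p(B)\xi$, where $p$ is real-rooted with zeros $z_1,\dots,z_k$. Comparing logarithmic derivatives at $\lambda$ gives
$$\sum_j\frac1{\lambda-z_j}=\frac N{N+\lambda},\qquad\sum_j\frac1{(\lambda-z_j)^2}=\frac N{(N+\lambda)^2}.$$
The Cauchy–Schwarz inequality yields $k\ge N$. Thus the horizon is infinite.

Next let $\lambda$ be a nonreal eigenvalue. The state $p(B)\xi$ determines $p(\lambda)$. If $\operatorname{Re}\lambda\ne0$, then $\varrho=\min_u|1+u\lambda|$ lies in $(0,1)$. A product of modulus $\varrho^N$ is attained by $N$ factors and by no fewer.

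If $\operatorname{Re}\lambda=0$, the factors $1+u\lambda$ are the numbers $e^{i\phi}/\cos\phi$ with $|\phi|<\pi/2$. Taking $N\ge3$ factors with $\phi=\pi/N$ gives negative products tending to $-1$. For fixed $k\ge3$, a negative product of $k$ factors has some $|\phi|\ge\pi/k$, so its modulus is at least $1/\cos(\pi/k)>1$. Again no fixed number of steps suffices. ∎

*Proof of the Lower Bounds in Theorem 2.* We exhibit a nonempty open set of classes $h$ modulo $\mu$ that contain no real-rooted $p$ with $p(0)=1$ and $\deg p<d+\max\{r,1\}$. This is enough. Indeed, every $h(B)\xi$ is reachable by the sufficiency proof, and for cyclic $\xi$ the class $h$ depends continuously on $(\xi,\eta)$.

If $r=0$, each class contains exactly one $p$ with $p(0)=1$ and $\deg p\le d$. Since $d\ge2$, those $p$ that have degree $d$ and a nonreal zero form a nonempty open set.

Let $r\ge1$, and let $\lambda_1,\dots,\lambda_r$ be the double zeros of $\mu$. The polynomial
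$$V=s\mu(s)\prod_{i=1}^r(s-\lambda_i)$$
has degree $d+r+1$, a simple zero at $0$, and triple zeros at the $\lambda_i$. If $\deg p\le d+r-1$, the residues of $p/V$ sum to zero. For $p(0)=1$ and $p\equiv h\pmod\mu$, this identity takes the form
$$1=\sum_{i=1}^rc_ip''(\lambda_i)+\varphi(h),\tag{10}$$
where the $c_i$ are fixed nonzero constants and $\varphi$ is a fixed linear form on classes modulo $\mu$.

Consider the classes satisfying
$$c_ih(\lambda_i)>0\quad(1\le i\le r),\qquad\sum_{i=1}^rc_i\frac{h'(\lambda_i)^2}{h(\lambda_i)}+\varphi(h)<1.\tag{11}$$
They form an open set. It is nonempty, since one can choose the signs and then multiply $h$ by a small positive number.

A real-rooted $p$ has $(\log|p|)''\le0$ away from its zeros, that is, $pp''\le(p')^2$. Under (11), this gives $c_ip''(\lambda_i)\le c_ih'(\lambda_i)^2/h(\lambda_i)$ for every $i$. The right side of (10) is then less than $1$, a contradiction. ∎

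*Proof of Lemma 5.* The coordinates of $\gamma'(t)$ are
$$\frac{s_i}{1+ts_i}\quad(1\le i\le m),\qquad\frac{\ell!\,(-t)^{\ell-1}}{(1+ts_i)^{\ell+1}}\quad(0\le i\le m,\ 1\le\ell<n_i).$$
For $i=0$, they form a basis of the polynomials of degree at most $n_0-2$. For $i\ge1$, they vanish at infinity and have poles of exact orders $1,\dots,n_i$ at $-1/s_i$. By partial fractions, together they form a basis of
$$\{P/\omega:\ \deg P<d\},\qquad\omega(t)=\prod_{i=1}^m(1+ts_i)^{n_i}.$$
The dimension in question is therefore the rank of the map sending $P/\omega$ to its derivatives of orders $0,\dots,k_j-1$ at the points $z_j$. Since $\omega(z_j)\ne0$, Hermite interpolation shows that this rank is $\min\{d,\sum_jk_j\}$. ∎
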